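# The Cost of Flattening Linear Space-Invariant Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—A space-invariant system on a periodic $d$-dimensional grid may be estimated by listing the $N$ grid points in a fixed order and fitting a one-dimensional circular convolution. We ask which order is best. For a kernel with $N$ uncorrelated taps of equal power, every such estimator has an error floor, set by the fraction of kernel energy that the order retains. Let $g$ be the greatest common divisor of the side lengths. In two dimensions, the largest fraction is exactly $2/3+1/(3g^2)$, and we find all orders attaining it. In three dimensions, as $g\to\infty$, it lies between $0.4567$ and $0.4597$, while the raster scan retains $4/9$. For each fixed $d$, as $g\to\infty$, we determine it within a factor of $76$. This shows that it decays as $(4/(3\sqrt3)+o(1))^d$, against $(2/3)^{d-1}$ for the raster scan. For uncorrelated nearest-neighbor taps of equal power on a grid with equal sides, the raster scan is optimal in every dimension.**

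***Index Terms*—Space-invariant, system identification, index mapping, circulant matrices, additive energy.**

## I. Introduction

Space-invariance allows a large system to be identified from a short record. Naumer and Kamalabadi [1] analyze the maximum likelihood (ML) estimator of a circular convolution on $N$ points from $M$ timesteps, and bound its normalized mean squared error (MSE) by $N^{-1}M^{-1}$ to leading order. They remark that 2D and 3D systems can be handled by flattening the grid into a long 1D one. With a multidimensional Fourier transform, their estimator extends without difficulty. Flattening itself, however, changes the model, since a shift of a torus need not be a shift of a ring. There are $N!$ ways to flatten, so it is natural to ask how much the best one loses.

Index mappings have a long history in signal processing. For pairwise coprime sides, the Chinese remainder theorem gives a lossless one [2]. Other exact mappings pad the array [3] or adopt helical boundary conditions [4]. We know of no work on the best approximation when neither is allowed.

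The closest results come from additive combinatorics. Sanders [5] showed that an injection of $\mathbb Z_2^d$ into a group of odd prime order respects a fraction $O(2^{-d/11})$ of all sums, and extended the method to other groups. The example given there, binary counting, respects $(3/4)^d$. Pollard's inequality [6] has been used to minimize carries in a prime base [7], [8]; see [9] for its extensions to general abelian groups. Shao [10] proved that Euclidean balls govern the additive energy of high-rank sets in torsion-free groups. Our problem lives in a finite group, where torsion lowers the relevant dimension from $d$ to $d-1$, and balls cannot be used directly because they do not tile.

In this work, we first express the error floor as an additive energy. We then optimize it exactly on every 2D grid, give constructions and an asymptotic converse in higher dimensions, and finish with nearest-neighbor dynamics.

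## II. System Model

The grid is $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, with $n_i\ge2$, $N=|G|$, and $g=\gcd(n_1,\dots,n_d)$. The state obeys

$$\mathbf x_{i+1}=\mathbf F\mathbf x_i+\mathbf u_i,\qquad \mathbf F=\sum_{a\in G}f_a\mathbf S_a, \tag{1}$$

where $\mathbf S_a$ is translation by $a$ and the $\mathbf u_i$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$.

An *ordering* is a bijection $\pi:G\to\mathbb Z_N$, chosen before the kernel or data are seen. Let $\mathbf T_t$ have ones at the entries $(y,z)$ with $\pi(y)-\pi(z)=t$ and zeros elsewhere. The span $\mathcal C_\pi$ of these matrices consists of the 1D circular convolutions of the flattened state. A *flattened estimator* is any estimator $\hat{\mathbf F}$ with values in $\mathcal C_\pi$. Its MSE is $N^{-2}\mathbb E\|\hat{\mathbf F}-\mathbf F\|^2$ in the Frobenius norm, which matches the normalization of [1].

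For a finite subset $A$ of an abelian group, write

$$r_A(x)=|A\cap(A+x)|,\qquad \delta_A(x)=|A|-r_A(x),\qquad E(A)=\sum_x r_A(x)^2 .$$

The *additive energy* $E(A)$ counts the solutions of $a_1+a_2=a_3+a_4$ in $A$, which we call *quadruples*. By Fourier inversion and Hölder's inequality, the number of solutions with $a_i\in A_i$ satisfies

$$E(A_1,A_2,A_3,A_4)\le\prod_{i=1}^4E(A_i)^{1/4}. \tag{2}$$

Let $\Gamma=\{(z,\pi(z))\}\subset G\times\mathbb Z_N$ be the graph of the ordering, and define

$$\rho_a=\frac1{N^2}\sum_t r_\Gamma(a,t)^2,\qquad \rho(\pi)=\frac1N\sum_a\rho_a=\frac{E(\Gamma)}{N^3}. \tag{3}$$

We call $\rho(\pi)$ the *retention*, and denote its maximum over $\pi$ by $\rho^*(G)$.

The *raster scan* is $\pi(z)=z_1+n_1z_2+n_1n_2z_3+\cdots$, with $0\le z_i<n_i$. For a quadruple of $G$, the two integer sums in coordinate $i$ differ by $c_in_i$, where $c_i\in\{-1,0,1\}$. The scan preserves the quadruple when $N$ divides $\sum_{i<d}c_in_1\cdots n_i$. Considering the first nonzero $c_i$ shows that this happens exactly when $c_1=\dots=c_{d-1}=0$. There are $(2n^3+n)/3$ integer quadruples in $\{0,\dots,n-1\}$, so

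$$\rho(\text{raster})=\prod_{i=1}^{d-1}\left(\frac23+\frac1{3n_i^2}\right). \tag{4}$$

## III. Error Floor

We first show that retention determines an error which no amount of data removes.

**Lemma 3.1:** Suppose the taps are random, with $\mathbb E[f_a^2]=w_a$ and $\mathbb E[f_af_b]=0$ for $a\ne b$. For every $M$, every flattened estimator satisfies

$$\mathrm{MSE}\ge\frac1N\sum_a w_a(1-\rho_a). \tag{5}$$

Suppose in particular that $\mathbf F=\pm\alpha\mathbf S_a$, where $0<\alpha<1$, the sign is random, and $a$ has probability $w_a/\alpha^2$. In steady state, the MSE of the estimator of [1], applied to the flattened data, converges to the right side of (5) as $M\to\infty$.

*Proof:* Let $P$ be the orthogonal projection onto $\mathcal C_\pi$. The $\mathbf T_t$ are orthogonal with squared norm $N$, and $\langle\mathbf S_a,\mathbf T_t\rangle=r_\Gamma(a,t)$. Hence $\|\mathbf S_a-P\mathbf S_a\|^2=N(1-\rho_a)$. Taking expectations in $\|\hat{\mathbf F}-\mathbf F\|^2\ge\|\mathbf F-P\mathbf F\|^2$ gives (5).

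The estimator of [1] is least squares over $\mathcal C_\pi$. It solves $P(\hat{\mathbf F}\hat{\mathbf C}_0)=P\hat{\mathbf C}_1$, where $\hat{\mathbf C}_j=M^{-1}\sum_{i<M}\mathbf x_{i+j}\mathbf x_i^\top$. Given $\mathbf F=\pm\alpha\mathbf S_a$, ergodicity yields $\hat{\mathbf C}_0\to s\mathbf I$ and $\hat{\mathbf C}_1\to s\mathbf F$, with $s=\sigma^2/(1-\alpha^2)$. Thus $\hat{\mathbf F}\to P\mathbf F$ almost surely.

Let $X_i$ be the Fourier coefficient of the flattened state at a frequency $\omega$. For $M\ge9$, the Cauchy–Schwarz inequality gives

$$|\hat F(\omega)|^2=\left|\frac{\sum_{i<M}X_i^*X_{i+1}}{\sum_{i<M}|X_i|^2}\right|^2\le1+\frac{|X_M|^2}{\sum_{i=0}^8|X_i|^2}.$$

The real parts of $X_0,\dots,X_8$ have a bounded joint density on $\mathbb R^9$, so the last denominator has a finite moment of order $-4$. Therefore $\mathbb E|\hat F(\omega)|^4$ is bounded in $M$, and the convergence also holds in mean square. ∎

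For taps of equal power $w_a=\alpha^2/N$, the floor is $\alpha^2(1-\rho(\pi))/N$. By (3), every ordering also loses at least this much on some single translation $\alpha\mathbf S_a$.

## IV. Optimal 2D Ordering

We use Kneser's theorem [11, Thm. 5.5]: if $H$ is the stabilizer of $A-A$, then $|A-A|\ge2|A+H|-|H|$. It yields the following inequality of Pollard type. As in [6], the induction removes the overlap of two translates.

**Lemma 4.1:** Let $A$ be a finite subset of an abelian group, and put $W_A(u)=\sum_x(u-\delta_A(x))_+$. If the positive integer $u\le|A|$ is divisible by the order of every subgroup contained in $A-A$, then $W_A(u)\le u^2$.

*Proof:* We induct on $|A|$. First suppose that $u\le\delta_A(x)<|A|$ for some $x$. The sets $B=A\setminus(A+x)$ and $B'=(A+x)\setminus A$ have size $\delta_A(x)$ and inherit the hypothesis. Their indicators are the positive and negative parts of $\phi=1_A-1_{A+x}$. Since $2\delta_A(y)=\sum_z|1_A(z)-1_A(z-y)|$, we have

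$$2\delta_B(y)+2\delta_{B'}(y)=\sum_z|\phi(z)-\phi(z-y)|\le4\delta_A(y).$$

The function $s\mapsto(u-s)_+$ is convex and nonincreasing, so $2W_A(u)\le W_B(u)+W_{B'}(u)\le2u^2$.

Otherwise $\delta_A<u$ throughout $A-A$. Since $\sum_xr_A(x)=|A|^2$,

$$W_A(u)=|A|^2-(|A|-u)\,|A-A|. \tag{6}$$

This settles the case $|A|=u$. If $|A|>u$, let $H\subset A-A$ be the stabilizer of $A-A$. Both $|A+H|$ and $u$ are multiples of $|H|$, so $|A+H|-|H|\ge u$. Kneser's theorem gives $|A-A|\ge|A|+u$, and (6) is at most $u^2$. ∎

**Theorem 4.1:** On every $n_1\times n_2$ grid,

$$\rho^*(G)=\frac23+\frac1{3g^2}.$$

With $\ell=N/g$, an ordering is optimal if and only if it can be written as

$$\pi(z_0+ia+jb)=t_0+is+jt,\qquad 0\le i<g,\quad 0\le j<\ell, \tag{7}$$

where the points $z_0+ia+jb$ exhaust $G$ and $\ell t=0$ in $\mathbb Z_N$.

*Proof:* Since $\pi$ is a bijection, no nonzero element of $\Gamma-\Gamma$ has a zero component in $G$ or in $\mathbb Z_N$. A subgroup contained in $\Gamma-\Gamma$ therefore embeds in both. It is cyclic, and its order divides the exponent $\ell$ of $G$. By Lemma 4.1, $W_\Gamma(j\ell)\le j^2\ell^2$ for $0\le j\le g$. As $W_\Gamma$ is convex, the trapezoid rule gives

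$$E(\Gamma)=2\int_0^NW_\Gamma(u)\,du\le\ell^3\sum_{j=0}^{g-1}\left(j^2+(j+1)^2\right)=\ell^3\,\frac{2g^3+g}3. \tag{8}$$

The graph of (7) is an arithmetic progression of $g$ cosets of a subgroup of order $\ell$. Each integer quadruple of indices $i$ gives $\ell^3$ quadruples of $\Gamma$, so (8) is attained. Such an ordering exists: identify $G$ with $\mathbb Z_g\times\mathbb Z_\ell$ and set $\pi(i,j)=i+gj$.

Conversely, equality in (8) forces $W_\Gamma$ to have slope $(2j+1)\ell$ on $(j\ell,(j+1)\ell)$. Its right derivative at $u$ counts the $x$ with $\delta_\Gamma(x)\le u$. Hence the stabilizer $H=\{x:\delta_\Gamma(x)=0\}$ has order $\ell$, and it is cyclic as above. If $g=1$, we are done.

If $g\ge2$, the change of slope at $\ell$ provides $\gamma$ with $\delta_\Gamma(\gamma)=\ell$. Exactly one of the $g$ cosets forming $\Gamma$ then leaves $\Gamma$ when $\gamma$ is subtracted. Moreover, $\Gamma$ contains no coset of $H+\langle\gamma\rangle$, because that subgroup has order greater than $\ell$. The $g$ cosets thus form a single progression with difference $\gamma$, which is (7). ∎

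On a square grid, then, no space-filling curve improves on the raster scan. Whenever $g\ge2$, the floor for equal-power taps is at least $\alpha^2/(4N)$, which exceeds $N^{-1}M^{-1}$ once $M>4/\alpha^2$.

## V. Higher Dimensions

Throughout this section, $k=d-1\ge2$. For bounded measurable $K\subset\mathbb R^k$, let $E(K)=\int\mathrm{vol}(K\cap(K+y))^2dy$, the measure of its set of quadruples. Let $\beta_k$ be the energy of a ball of volume one. From [10],

$$\beta_2=1-\frac{16}{3\pi^2},\qquad \lim_{k\to\infty}\beta_k^{1/k}=\frac4{3\sqrt3}\approx0.7698. \tag{9}$$

Call $K$ a *cell* if no two distinct points of $K$ differ by an integer vector. We convert cells into orderings, construct good cells, and then prove a converse.

**Lemma 5.1:** Let $K\subset\mathbb R^k$ be a cell. Every $d$-dimensional grid has $\rho^*(G)\ge5\cdot10^{-6}E(K)$. As $\min_in_i\to\infty$, we have $\liminf\rho^*(G)\ge E(K)$.

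*Proof:* Put $\Delta=\mathrm{diag}(n_1,\dots,n_k)$ and $L=\det\Delta$. Suppose the points of $D\subset\mathbb Z^k$ are distinct modulo $\Delta\mathbb Z^k$, and $\psi:D\to\mathbb Z$ takes distinct values modulo $L$. The map $(y,j)\mapsto\psi(y)+Lj$, for $j\in\mathbb Z_{n_d}$, injects part of $G$ into $\mathbb Z_N$. Extend it arbitrarily to an ordering. Each quadruple of $D$ preserved by $\psi$ gives $n_d^3$ quadruples of $\Gamma$, so

$$\rho^*(G)\ge L^{-3}\,\#\{\text{quadruples of }D\text{ preserved by }\psi\}. \tag{10}$$

To choose $D$, let $D_s=\mathbb Z^k\cap(\Delta K-s)$. Separating integer and fractional parts,

$$L^3E(K)=\int_{[0,1)^{3k}}E(D_{s_1},D_{s_2},D_{s_3},D_{s_1+s_2-s_3})\,ds_1ds_2ds_3 .$$

By (2), some $D=D_s$ has $E(D)\ge L^3E(K)$. Its points are distinct modulo $\Delta\mathbb Z^k$, and so $|D|\le L$.

For the limit statement, we may assume by inner regularity that $K$ is compact. The linear map $\psi(y)=y_1+n_1y_2+\dots+n_1\cdots n_{k-1}y_k$ preserves all quadruples. Its kernel modulo $L$ has the basis $n_i\mathbf e_i-\mathbf e_{i+1}$ for $i<k$, together with $n_k\mathbf e_k$. After multiplication by $\Delta^{-1}$, this basis tends to the standard one. The compact set $K-K$ contains no nonzero integer vector, so it eventually contains no nonzero vector of the rescaled kernel. Then $\psi$ is injective on $D$ modulo $L$, and (10) applies.

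Now consider an arbitrary grid. If $L<120$, then (4) gives $\rho^*\ge1/L$, which suffices because $E(K)\le1$. Otherwise take

$$\psi(y)=\lfloor\theta_0+\boldsymbol\theta^\top y\rfloor,$$

with all $k+1$ coefficients independent and uniform on $[0,L)$. Two distinct points collide modulo $L$ with probability $1/L$.

Fix a quadruple, with points $y,y+a,y+b,y+a+b$. Given $\boldsymbol\theta$, each of $\psi(y+a)-\psi(y)$ and $\psi(y+a+b)-\psi(y+b)$ differs from the integer nearest to $\boldsymbol\theta^\top a$ with probability $\mathrm{dist}(\boldsymbol\theta^\top a,\mathbb Z)$. This distance has mean at most $1/4$, so the quadruple is preserved with probability at least $1/2$.

Mark each point of $D$ independently with probability $1/12$, and keep the marked points that collide with no other marked point. Given that the points of our quadruple are marked, one of them is lost with probability at most $6/L+4/12$. The quadruple is therefore kept and preserved with probability at least

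$$12^{-4}\left(\tfrac12-\tfrac1{20}-\tfrac13\right)>5\cdot10^{-6}.$$

We conclude by applying (10) to the kept points in an outcome at least as good as the average. ∎

**Lemma 5.2:** There is a cell with $E(K)=\frac{37}{36}\left(\frac23\right)^k$, and a cell with $E(K)\ge\beta_k/76$.

*Proof:* The hexagon $\{|y_1|,|y_2|,|y_1+y_2|<1\}$ has area $3$ and tiles the plane under the lattice generated by $(1,1)$ and $(2,-1)$. It is a linear image of a regular hexagon, and the positive quadrant is one of its six equivalent sectors. For $a,b\ge0$ with $a+b\le2$, its overlap with its translate by $(a,b)$ has area

$$\begin{cases}(2-a)(2-b)-1,& a,b\le1,\\ (2-a)(2-a-b),& a\ge1,\\ (2-b)(2-a-b),& b\ge1.\end{cases}$$

The overlap is empty when $a+b>2$. The squares of these three expressions integrate to $35/18$, $1/18$, and $1/18$, so the energy is $37/3$. Mapping the lattice to $\mathbb Z^2$ divides this by $27$ and gives a cell of energy $37/81$. Taking its product with $k-2$ unit intervals, each of energy $2/3$, gives the first cell.

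The second uses a random lattice, as in the Minkowski–Hlawka theorem. By Siegel's formula [12], a random lattice of covolume one has on average $\mathrm{vol}(S)$ nonzero points in a Borel set $S$. Let $B$ be the centered ball of volume $v=3/8$. Delete $y\in B$ if $y+\lambda\in B$ for some lexicographically positive lattice vector $\lambda$. No two remaining points differ by a lattice vector.

The probability of deleting $y$ is at most the volume $p(y)$ of the part of $B$ lexicographically after $y$, and $p(y)+p(-y)=v$. The set of quadruples of $B$ is symmetric under negation, so a union bound shows that the expected fraction lost is at most $2v$. Some lattice thus leaves energy at least $(1-2v)v^3\beta_k>\beta_k/76$. A volume-preserving linear map sends this lattice to $\mathbb Z^k$. ∎

For the converse, we adapt the scheme of [10] to a finite group. It uses three known results.

**(A)** ([13]; see [10, Prop. 5.1].) Given $\eta,\eta'>0$, a set of $N$ elements in an abelian group splits into $U_0,\dots,U_m$ with $E(U_0)\le\eta N^3$ and, for distinct $i,j\ge1$,

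$$|U_i|\ge c(\eta)N,\qquad |U_i+U_i|\le C(\eta,\eta')|U_i|,\qquad E(U_i,U_j,U_i,U_j)\le\eta'N^3.$$

Here $c(\eta)>0$, so $m\le1/c(\eta)$.

**(B)** ([14], [15].) If $|U+U|\le C|U|$, then a translate of $U$ lies in

$$Q=\Big\{h+\sum_{i=1}^qm_iv_i:\ h\in H,\ |m_i|\le L_i\Big\},$$

where $H$ is a finite subgroup, and $q$ and $|Q|/|U|$ are bounded in terms of $C$. The sums may be taken to remain distinct over the larger range $|m_i|\le2L_i$.

**(C)** ([10, Prop. 2.2].) If $A$ lies in a box $R\subset\mathbb Z^k$ whose sides all tend to infinity, then $E(A)\le\beta_k|A|^3+o(|R|^3)$, uniformly in $A$.

**Lemma 5.3:** For fixed $d$, we have $\limsup\rho^*(G)\le\beta_k$ as $g\to\infty$.

*Proof:* Suppose $E(\Gamma)\ge(\beta_k+2\varepsilon)N^3$ along a sequence with $g\to\infty$, and apply (A) to $\Gamma$. By (2), at most $4\eta^{1/4}N^3$ quadruples meet $U_0$. By Cauchy–Schwarz in the Fourier domain, at most $m^4\sqrt{\eta'}N^3$ of the rest meet two different parts. Choose $\eta$, and then $\eta'$, so that these total at most $\varepsilon N^3$. Since $\sum_i|U_i|^3\le N^3$, some $U=U_i$ with $i\ge1$ satisfies

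$$E(U)\ge(\beta_k+\varepsilon)|U|^3. \tag{11}$$

Translate $U$ into the set $Q$ of (B), with $L_1\ge\dots\ge L_q$. The quantities $q$, $N/|U|$, and $|Q|/|U|$ are bounded along the sequence.

We claim that $Q$ has $k$ long sides. Let $H_0=H\cap(G\times\{0\})$. The points of $U$ have distinct second components, so $|U||H_0|=|U+H_0|\le|Q|$, and $|H_0|$ is bounded. The quotient $H/H_0$ embeds in $\mathbb Z_N$ and is cyclic.

Let $\varphi:G\times\mathbb Z_N\to\mathbb Z_g^d$ reduce the first component modulo $g$. Then $|\varphi(H)|\le g|H_0|$. The points of $U$ also have distinct first components, so

$$\frac{|U|}N\,g^d\le|\varphi(U)|\le|\varphi(Q)|\le g|H_0|\prod_{i=1}^q\min(g,2L_i+1).$$

If $q<k$, or if $L_k$ were bounded, along a subsequence, the right side would be $O(g^{d-1})$. Hence eventually $q\ge k$, and $L_k\to\infty$.

The distinctness in (B) identifies $U$ with a subset of $\mathbb Z^k\times(\mathbb Z^{q-k}\times H)$ having the same energy. Slice it over the second factor. There are at most $|Q|/|R|$ nonempty slices $V_y$, each inside $R=\prod_{i\le k}[-L_i,L_i]$. With $b(y)=E(V_y)^{1/4}$, inequality (2) and Young's inequality give

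$$E(U)\le\|b*b\|_2^2\le\|b\|_{4/3}^4=\Big(\sum_yE(V_y)^{1/3}\Big)^3.$$

By (C), the last sum is at most $\beta_k^{1/3}|U|+o(|Q|)$. This contradicts (11). ∎

**Theorem 5.1:** Let $d\ge3$. Every $d$-dimensional grid has $\rho^*(G)\ge10^{-8}\beta_{d-1}$. For fixed $d$, as $g\to\infty$,

$$\max\left\{\frac{37}{36}\left(\frac23\right)^{d-1},\ \frac{\beta_{d-1}}{76}\right\}\le\liminf\rho^*(G)\le\limsup\rho^*(G)\le\beta_{d-1}.$$

*Proof:* Apply Lemma 5.1 to the cells of Lemma 5.2, noting that $\min_in_i\ge g$. The upper bound is Lemma 5.3. ∎

For $d=3$, the bounds are $37/81\approx0.4568$ and $\beta_2\approx0.4596$, while the raster scan tends to $36/81$. The raster scan is thus asymptotically suboptimal for every $d\ge3$.

For large $d$, the gap is exponential on every grid. By (4), the raster scan retains at most $(3/4)^{d-1}$, whereas the rate in (9) exceeds $3/4$. This includes binary counting on $\mathbb Z_2^d$.

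## VI. Local Dynamics

Kernels that couple only neighboring points lose much less. For these, the raster scan is optimal in every dimension.

**Theorem 6.1:** Let $G=\mathbb Z_n^d$. For every ordering, at least $d-1$ of the unit steps satisfy

$$1-\rho_{\mathbf e_i}\ge\frac{2(n-1)}{n^2}.$$

The raster scan has equality for $i<d$, and has $\rho_{\mathbf e_d}=1$.

*Proof:* The function $\delta_\Gamma$ is even and subadditive, and equals $N$ at each nonzero element of $G\times\{0\}$ or $\{0\}\times\mathbb Z_N$. Choose $\gamma_i=(\mathbf e_i,t_i)$ to maximize $r_\Gamma(\mathbf e_i,t_i)$. Suppose that $\delta_\Gamma(\gamma_i)$ and $\delta_\Gamma(\gamma_j)$ are both below $N/n$ for some $i\ne j$.

Then $n\gamma_i=(0,nt_i)$ has $\delta_\Gamma<N$, so $nt_i=0$. Likewise $nt_j=0$. The homomorphism $(p,q)\mapsto pt_i+qt_j$ maps $\mathbb Z_n^2$ into a group of order $n$, so its kernel has a nonzero element with $|p|,|q|\le n/2$. Now $p\gamma_i+q\gamma_j$ is a nonzero element of $G\times\{0\}$ with $\delta_\Gamma<N$, a contradiction.

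For at least $d-1$ indices, the probability vector $r_\Gamma(\mathbf e_i,\cdot)/N$ therefore has largest entry $\mu\le1-1/n$. Its sum of squares is at most $\mu$ when $\mu\le1/2$, and at most $\mu^2+(1-\mu)^2$ otherwise. In both cases, $\rho_{\mathbf e_i}\le(1-1/n)^2+1/n^2$.

For the raster scan, the nonzero entries of this vector are $1-1/n$ and $1/n$ when $i<d$, and a single $1$ when $i=d$. ∎

Since $\rho_0=1$ and $\rho_{-a}=\rho_a$, this minimizes (5) for uncorrelated taps supported on $0,\pm\mathbf e_1,\dots,\pm\mathbf e_d$ with power $w$ at each neighbor. For $n\ge3$, the smallest floor is exactly $4w(d-1)(n-1)/(n^2N)$.

## VII. Conclusion

For uncorrelated taps of equal power, the best flattening of a large square grid loses one third of the kernel energy, and the best flattening of a large cubic grid loses about 54%. Additional timesteps do not reduce this loss, so the estimator of [1] should be computed with the multidimensional transform unless the sides are pairwise coprime. The exact asymptotic retention for $d\ge3$ remains open, as does the sharp exponential rate when the side length is fixed and $d$ grows.
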